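\documentclass[final]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Ra}{\mathrm{Ra}}
\newcommand{\Pra}{\mathrm{Pr}}
\newcommand{\Nus}{\mathrm{Nu}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\hT}{\hat T}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\av}[1]{\Big\langle #1\Big\rangle}

\title{Container shapes that force the ultimate exponent in the Boussinesq system, and exceed it at large Prandtl number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much heat natural convection can be forced to carry by modifying a container near its walls. For a hot body inside a cold Lipschitz enclosure, in two or three dimensions, we construct two containers that do not depend on the Rayleigh or Prandtl number. Each has infinitely many no-slip obstacles, held at the wall temperature, in an arbitrarily thin wall layer. In the first, the obstacles are fins of zero thickness, and for a prescribed $\eta>0$ the Nusselt number satisfies
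$c(\min\{\Pra,1\}\Ra)^{1/2}(\log\Ra)^{-3/2-\eta}\le\Nus\le C\Ra^{1/2}$.
In the second, $\Nus\ge c_\eta\Ra^{1-\eta}$ for every $\eta>0$ whenever $\Ra\le\Pra\le\infty$. No modification of the wall layer gives more than $C\Ra$. All bounds hold for $\Ra\ge2$ and for every weak solution of Leray--Hopf type, steady or not, whose temperature lies between the wall values.
\end{abstract}

\begin{keywords}
Shape optimization, Boussinesq equations, Nusselt number, ultimate regime, rough boundaries.
\end{keywords}

\begin{AMS}
35Q35, 49Q10, 76D05, 76R10, 35D30.
\end{AMS}

\section{Introduction}
This paper addresses a design question: how much heat can a buoyant fluid be forced to transport when the only control is the shape of its container? The fluid obeys the incompressible Boussinesq equations, with no-slip walls and a prescribed wall temperature. There are no pumps, heat sources or noise. The heating is measured by the Rayleigh number $\Ra$, and the transport by the Nusselt number $\Nus$, the long-time average of the heat flux from the hot wall to the cold one.

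The question comes from the work of Ceretani, Hu, Mu and Rautenberg \cite{CHMR} on passive mixing. They minimize the temperature variance over planar containers whose floor has bounded slope, and for small data they obtain an optimal floor and an optimality condition. They expect finely oscillating walls to mix better, and they propose holes and channels as a next step. We examine what this extra freedom achieves under strong heating. Solutions then need not be unique or steady, so we ask for designs that work for all of them. We measure mixing by the thermal dissipation instead of the variance. For isothermal walls the dissipation equals $\Nus$.

Our main setting is a hot body in a cold enclosure. Obstacles may be placed only in a thin layer along the walls, so all the heat has to cross an unobstructed gap of fixed width. For $\Ra\ge2$ and every weak solution in the sense of Definition \ref{Def:weak}, we prove the following.

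(i) For each $\eta>0$ there is one finned container in which, for all Prandtl numbers $\Pra$,
\begin{equation}\label{eq:intro}
c\,\frac{(\min\{\Pra,1\}\,\Ra)^{1/2}}{(\log\Ra)^{3/2+\eta}}\le\Nus\le C\,\Ra^{1/2}
\end{equation}
(Theorem \ref{Thm:ultimate}). If $\Pra\ge1$ and the container may depend on $\Ra$, then it can be taken smooth and the logarithm disappears (Corollary \ref{Cor:smooth}).

(ii) There is another container in which $\Nus=\Ra^{1-o(1)}$ for $\Ra\le\Pra\le\infty$, and no admissible container has a larger exponent (Theorem \ref{Thm:linear}).

Both fixed containers have obstacles on infinitely many scales. The fins in (i) have zero thickness and finite total area. In a three-dimensional periodic duct they are attached to the walls, while in the plane they are slits in the fluid. The results do not apply to Rayleigh--B\'enard convection between flat plates, where the motionless state rules out any growing lower bound for all solutions.

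The law $\Nus\sim(\Pra\Ra)^{1/2}$, possibly with logarithms, is the ultimate regime predicted by Kraichnan \cite{Kr} and Spiegel \cite{Sp}. The upper bound $\Nus\le C\Ra^{1/2}$ is known for flat plates \cite{Ho,DC}, and Goluskin and Doering \cite{GD} extended it to plates that are graphs with square-integrable gradient. For flat plates at $\Pra=\infty$ the exponent is at most $1/3$ \cite{DOR}. Experiments and simulations with rough or permeable walls have shown the exponent $1/2$ over finite ranges \cite{Ro,Zh19,Ka}. With a single roughness scale it can be lost again \cite{Zh17}, which has motivated the study of multiscale and fractal walls \cite{Zh19,To}. Heat sinks in cold enclosures have been optimized numerically in \cite{Al}.

Much less is known about lower bounds. The flows of Doering and Tobasco \cite{DT} saturate the upper bound up to logarithms, but they are not required to solve the buoyancy-driven momentum equation. Neither are the flows in the joint optimization of walls and velocities in \cite{PA}. F\"oldes and Park \cite{FP} recently obtained the lower exponent $7/192$ for stochastically forced planar convection with free slip and $\Pra=\infty$. We know of no earlier container in which \eqref{eq:intro} has been proved for all solutions. Statement (ii) shows that a bound like that of \cite{GD}, uniform in $\Pra$, cannot hold for arbitrary walls.

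Several ingredients are borrowed. The spacing $\Ra^{-1/4}$, which up to logarithms is that of our active fins, is the classical optimum for vertical plates \cite{BR}. Logarithmic cutoffs around thin obstacles come from homogenization \cite{CM,All}. The upper bound follows the boundary layer arguments of \cite{DC,Se}, and testing the momentum equation against a fixed field is familiar from \cite{DF}. The second container rests on Whitney's function that is not constant on a connected set of critical points \cite{Wh,No}. For scaling arguments about fractal exchangers, see \cite{FM}.

The paper is organized as follows. Section \ref{Sec:system} introduces weak solutions and their averaged balances. Section \ref{Sec:shape} formulates the design problem and proves bounds valid for every shape. Sections \ref{Sec:fins} and \ref{Sec:filters} prove (i) and (ii), respectively, and Section \ref{Sec:conclusion} lists what remains open.

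\section{The Boussinesq system}\label{Sec:system}
In this section we fix the model and collect the identities on which all later estimates rest. No regularity of the boundary is needed.

Let $X$ be $\R^2$, $\R^3$, or $\R\times(\R/\Z)\times\R$, and let $d$ be its dimension. The vertical unit vector is $\ee=\ee_d$. Given a bounded open set $\Omega\subset X$ and a Lipschitz function $T_d:X\to[0,1]$, we consider
\begin{align}
\label{eq:v}\Pra^{-1}(\partial_t\vv+\vv\cdot\nabla\vv)-\Delta\vv+\nabla p&=\Ra\,T\ee,\qquad\nabla\cdot\vv=0&&\text{in }\Omega,\\
\label{eq:T}\partial_tT+\vv\cdot\nabla T-\Delta T&=0&&\text{in }\Omega,\\
\label{eq:bc}\vv=0,\qquad T&=T_d&&\text{on }\partial\Omega.
\end{align}
Throughout, $\Ra\ge2$ and $0<\Pra\le\infty$. The stationary system is that of \cite{CHMR} without sources, with $\Ra=\mathrm{Gr}\,\Pra$ and the velocity multiplied by $\mathrm{Re}\,\Pra$.

Let $V(\Omega)$ be the closure in $H_0^1(\Omega;\R^d)$ of the divergence-free fields in $C_c^\infty(\Omega;\R^d)$. We write $\hT=T-T_d$, and we extend $\vv$ and $\hT$ by zero outside $\Omega$.

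\begin{definition}[Weak solution]\label{Def:weak}
A weak solution is a pair $(\vv,T)$ with $\vv\in L^2_{\rm loc}([0,\infty);V(\Omega))$, $\hT\in L^2_{\rm loc}([0,\infty);H_0^1(\Omega))$ and $0\le T\le1$, such that \eqref{eq:v}--\eqref{eq:T} hold in distributions and, for some constant $e_0$ and almost every $t$,
\begin{equation}\label{eq:energy}
\frac1{2\Pra}\int_\Omega|\vv(t)|^2+\int_0^t\!\!\int_\Omega|\nabla\vv|^2\le e_0+\Ra\int_0^t\!\!\int_\Omega T\vv\cdot\ee .
\end{equation}
\end{definition}

The usual Galerkin scheme for $\vv$, with \eqref{eq:T} solved exactly, gives such a solution for any finite-energy initial velocity and any initial temperature in $[0,1]$. Stationary weak solutions also belong to this class.

We denote by $\langle\cdot\rangle$ the limit of $t^{-1}\int_0^t\cdot\,dt'$ along an arbitrary ultrafilter as $t\to\infty$. Our bounds therefore hold for both the lower and the upper limit. The thermal dissipation, the viscous dissipation and the heat flux functional are
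\[
N=\av{\int_\Omega|\nabla T|^2},\qquad E=\av{\int_\Omega|\nabla\vv|^2},\qquad
\Phi(f)=\av{\int_\Omega(T\vv-\nabla T)\cdot\nabla f}.
\]

\begin{lemma}[Averaged balances]\label{Lem:balances}
For every weak solution, $N$ and $E$ are finite, $\Phi$ vanishes on $H_0^1(\Omega)$, and
\begin{equation}\label{eq:NE}
N=-\Phi(T_d),\qquad E\le\Ra\av{\int_\Omega T\vv\cdot\ee}=\Ra\Big(\Phi(x_d)+\int_\Omega\ee\cdot\nabla T_d\Big).
\end{equation}
For every divergence-free $\ww\in C_c^\infty(\Omega;\R^d)$,
\begin{equation}\label{eq:momentum}
\Ra\av{\int_\Omega T\ee\cdot\ww}=\av{\int_\Omega\nabla\vv:\nabla\ww}-\frac1\Pra\av{\int_\Omega(\vv\otimes\vv):\nabla\ww}.
\end{equation}
Finally, let $f\in W^{1,\infty}(\Omega)$ with $\nabla T_d=0$ a.e.\ on $\{f\ne0\}$, and let $\Theta\in C^2(\R)$ with $\Theta''$ bounded and $\Theta(0)=\Theta'(0)=0$. Then
\begin{equation}\label{eq:local}
\av{\int_\Omega f\,\Theta''(\hT)|\nabla\hT|^2}=\av{\int_\Omega\big(\Theta(\hT)\vv-\nabla\Theta(\hT)\big)\cdot\nabla f}.
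\end{equation}
\end{lemma}

\begin{proof}
By Poincar\'e's inequality, the left side of \eqref{eq:energy} is $O(t)$. Thus $E$ is finite and satisfies the inequality in \eqref{eq:NE}. Also $\Pra^{-1}\int\vv(t)\cdot\ww=O(t^{1/2})$, so testing \eqref{eq:v} with $\ww$ gives \eqref{eq:momentum}.

Since $T$ is bounded, $\partial_t\hT=\nabla\cdot(\nabla T-T\vv)$ lies in $L^2_{\rm loc}([0,\infty);H^{-1}(\Omega))$. We may therefore test \eqref{eq:T} with a fixed element of $H_0^1(\Omega)$, with $\hT$, or with $f\Theta'(\hT)$. In each case the time derivative contributes the derivative of a bounded function of $t$, which averages to zero. The first choice shows that $\Phi=0$ on $H_0^1(\Omega)$. The second gives $\langle\int\nabla T\cdot\nabla\hT\rangle=-\langle\int T\vv\cdot\nabla T_d\rangle$, that is, $N=-\Phi(T_d)$. The third gives \eqref{eq:local}. The last equality in \eqref{eq:NE} follows from $\int\nabla\hT=0$.
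\end{proof}

\section{The shape optimization problem}\label{Sec:shape}
We now describe the admissible containers and find the largest transport that any of them could have. Fix a bounded Lipschitz domain $\Omega_0\subset X$. Let $s$ be the signed distance to $\partial\Omega_0$, positive inside.

\begin{definition}[Admissible containers]
For $\varepsilon>0$, the class $\mathcal O_\varepsilon$ consists of the open sets $\Omega$ with $\{s>\varepsilon\}\subset\Omega\subset\Omega_0$.
\end{definition}

As in \cite{CHMR}, the same function $T_d$ gives the boundary temperature of every admissible container. We use two hypotheses on the heating.
\begin{itemize}
\item[(H1)] There is an affine function $q=q_0+q_1x_1$ with $q_1\ge0$ such that
\[
B:=-\int_{\Omega_0}\partial_1(qT_d)\,dx>0 .
\]
\item[(H2)] $\Omega_0=D\setminus K$, where $D$ is a bounded Lipschitz domain and $K\subset D$ is the closure of a nonempty Lipschitz domain. Moreover, $T_d=1$ near $\partial K$ and $T_d=0$ near $\partial D$.
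\end{itemize}
By the divergence theorem, (H2) implies (H1) with $q=x_1$ and $B=|K|$. Hypothesis (H1) also covers the containers of \cite{CHMR} whose floor $x_2=\gamma(x_1)$ is a single bump with summit at $x_1=c$, if $T_d$ is positive on the open floor and zero on the other walls. Indeed, $q=x_1-c$ gives $B=-\int_0^1(x_1-c)T_d\,\gamma'\,dx_1>0$.

We always assume (H1). Then $T_d$ is not constant on $\partial\Omega_0$, so its harmonic extension to $\Omega_0$ has Dirichlet energy $N_0>0$. We fix any $\varepsilon\in(0,1)$ so small that $\int_{\{0<s\le\varepsilon\}}|\nabla T_d|^2\le N_0/2$. Under (H2) we also require $T_d$ to be constant within distance $2\varepsilon$ of each of the two walls.

Under (H2), the number $N=-\Phi(T_d)$ is the mean heat flux from the hot boundary to the cold one, and we set $\Nus:=N$. The purely conductive flux lies between two positive constants for all $\Omega\in\mathcal O_\varepsilon$, so dividing by it would only change our constants. The design problem is
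\begin{equation}\label{eq:shape}
\text{maximize}\quad\inf\{N:(\vv,T)\text{ is a weak solution in }\Omega\}\quad\text{over }\Omega\in\mathcal O_\varepsilon .
\end{equation}

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant may depend on $\Omega_0$, $T_d$, $q$, $\varepsilon$ and on parameters declared fixed. It never depends on $\Ra$, $\Pra$ or the solution.

\begin{proposition}[Bounds for every shape]\label{Prop:universal}
Every weak solution in any $\Omega\in\mathcal O_\varepsilon$ satisfies
\[
1\lesssim N\lesssim\Ra,\qquad E\lesssim\Ra^2,\qquad\av{\int_\Omega|\nabla\hT|^2}\lesssim N .
\]
Under {\rm(H2)} it also satisfies $E\lesssim\Ra\,\Nus$.
\end{proposition}

\begin{proof}
Dirichlet's principle in $\Omega_0$ gives $N\ge N_0/2$, and the bound for $\nabla\hT$ follows. By \eqref{eq:NE} and Poincar\'e's inequality, $E\lesssim\Ra E^{1/2}$ and $N\lesssim N^{1/2}+E^{1/2}$. This proves the first assertions.

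Assume (H2). Let $f_0,f_1\ge0$ be smooth functions that equal $1$ within distance $3\varepsilon/2$ of $\partial D$ and $\partial K$, respectively, and vanish beyond distance $2\varepsilon$. For smooth $\varphi\ge0$, apply \eqref{eq:local} with $f=\varphi f_i$ and the convex function $\Theta(t)=(t^2+\sigma^2)^{1/2}-\sigma$. The difference $\Theta(\hT)-|\hT|$ lies in $H_0^1(\Omega)$ and is bounded by $\sigma$. After moving its gradient onto $f$, we can let $\sigma\to0$ to obtain
\[
\av{\int_\Omega(|\hT|\vv-\nabla|\hT|)\cdot\nabla(\varphi f_i)}\ge0 .
\]
Now $|\hT|=T$ where $f_0\neq0$, and $|\hT|=1-T$ where $f_1\neq0$. Hence $\Phi(\varphi f_0)\ge0\ge\Phi(\varphi f_1)$.

The functions $f_0-1+T_d$, $f_1-T_d$ and $x_d(1-f_0-f_1)$ belong to $H_0^1(\Omega)$. Therefore $\Phi(f_0)=N=-\Phi(f_1)$ and $\Phi(x_d)=\Phi(x_df_0)+\Phi(x_df_1)$. Taking $\varphi=R\pm x_d$ with $R=\sup_{\Omega_0}|x_d|$ yields $|\Phi(x_d)|\le2RN$, and \eqref{eq:NE} completes the proof.
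\end{proof}

\section{Graded fins and the ultimate exponent}\label{Sec:fins}
In this section we construct the first container. The difficulty in using \eqref{eq:momentum} is the inertial term, since we have little information on the flow away from the walls. We choose $\ww$ constant there, so that this term vanishes, and return its flux through one layer of fins. The field must also pass all the coarser fins, on which a fast flow could exert a large pressure force. We therefore make the fins flat and parallel to it.

\subsection{The container}
In a Lipschitz chart of $\partial\Omega_0$, the function $s$ increases at a rate bounded below along the graph direction. Hence there is $s_*>0$ such that
\begin{equation}\label{eq:shell}
|\{t\le s\le t'\}|\lesssim t'-t\qquad\text{for }-s_*\le t<t'\le s_* .
\end{equation}
Fix $\beta>1$. Given $h_*>0$ and a positive integer $k_0$, set for $k\ge k_0$
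\[
\ell_k=2^{-k},\quad a_k=8^{-k},\quad h_k=\frac{h_*}{(k-k_0+1)^\beta},\quad s_k=\sum_{j\ge k}h_j,\quad m_k=\frac{h_k4^k}{k}.
\]
The $k$th layer is $S_k=\{s_{k+1}\le s\le s_k\}$. The total thickness $s_{k_0}$ does not depend on $k_0$. We fix $h_*$ so small that
\begin{equation}\label{eq:hstar}
s_{k_0}<\tfrac12\min\{\varepsilon,s_*\},\qquad\int_{\{0<s<s_{k_0}\}}|\partial_1(qT_d)|\le B/4 .
\end{equation}
Since $h_k\ge h_*k^{-\beta}$, every sufficiently large $k_0$ satisfies
\begin{equation}\label{eq:scales}
\ell_k\le h_k/100,\qquad m_k^{-1}\le c_*\ell_kh_k\qquad\text{for all }k\ge k_0,
\end{equation}
where $c_*\le1/100$ is a constant chosen in the proof of Lemma \ref{Lem:test}. Up to and including Proposition \ref{Prop:two}, implicit constants are independent of $k_0$ and $c_*$.

The fins $F_j$ of generation $j\ge k_0$ lie in the vertical hyperplanes
\[
\mathcal P_j=\{x:\ x_{d-1}\in(2\Z+1)\ell_j\}.
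\]
\begin{itemize}
\item If $d=2$, then $F_j$ is the union of the slits $z+[-a_j,a_j]\ee$ over the points $z\in(2\Z+1)\ell_j\times\ell_j\Z$ at distance at most $2\ell_j$ from $S_j$.
\item If $d=3$, tile each plane of $\mathcal P_j$ by the squares of the lattice $\ell_j\Z^2$, and keep the squares at distance at most $2\ell_j$ from $\{0\le s\le s_j\}$. Widen each of their sides, within its plane, to a closed $\ell_j\times2a_j$ rectangle. Then $F_j$ is the union of these rectangles, a stack of wire screens.
\end{itemize}
In both cases $F_j\subset\{-4\ell_j\le s\le s_j+4\ell_j\}$. For $d=2$ we also have $s\ge s_{j+1}-4\ell_j$ on $F_j$. The fins accumulate only at $\partial\Omega_0$, so
\[
\Omega^{k_0}:=\Omega_0\setminus\bigcup_{j\ge k_0}F_j
\]
is open and admissible. The total $(d-1)$-dimensional measure of the fins is at most $C\sum_j\ell_j^{-2}a_j\lesssim2^{-k_0}$.

In a duct $\Omega_0$ that is invariant in the periodic direction $x_2$, the screens are attached to the walls once $k_0$ is large. Indeed, the segment from a point of $\{0\le s\le s_j\}$ to a nearest wall point stays in its plane $x_2=\text{const}$. All squares in that plane within $2\ell_j$ of the segment are kept, and their sides form a connected set meeting the wall.

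\begin{lemma}[Poincar\'e inequalities near the fins]\label{Lem:poincare}
Let $\rho_j=\operatorname{dist}(\cdot,F_j)$, $k_0\le j\le k$, $0<r\le4\ell_j$, and $\varphi\in H_0^1(\Omega^{k_0})$. Then
\begin{align}
\label{eq:P1}\int_{\{\rho_j<r\}}\varphi^2&\lesssim r^2\log\Big(2+\frac r{a_j}\Big)\int_{\{\rho_j<2r\}}|\nabla\varphi|^2,\\
\label{eq:P2}\int_{\{0<s<s_k\}}\varphi^2&\lesssim\frac{h_k}{m_k}\int|\nabla\varphi|^2,\\
\label{eq:vol}|\{\rho_j<r,\ s>s_{k+1}\}|&\lesssim(s_j-s_{k+1})\,4^j\,r(r+a_j).
\end{align}
\end{lemma}

\begin{proof}
We may take $\varphi$ smooth with compact support. Suppose first that a function $\varphi$ on a planar disc $B_R$ vanishes on a segment of length $a\le R$ issuing from the center. Some radius $t_0\in(a/2,a)$ satisfies $t_0\int_{\partial B_{t_0}}|\nabla\varphi|^2\lesssim\int_{B_a}|\nabla\varphi|^2$. Since $\varphi$ has a zero on this circle, $\varphi^2\lesssim\int_{B_a}|\nabla\varphi|^2$ on all of it. Along the ray in any direction $\omega$,
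\[
|\varphi(t\omega)-\varphi(t_0\omega)|^2\le|\log(t/t_0)|\int_0^R|\nabla\varphi(t'\omega)|^2\,t'\,dt' .
\]
Integration gives $\int_{B_R}\varphi^2\lesssim R^2\log(2+R/a)\int_{B_R}|\nabla\varphi|^2$.

We deduce that, for every $y\in F_j$,
\[
\int_{B(y,2r)}\varphi^2\lesssim r^2\log(2+r/a_j)\int_{B(y,2r)}|\nabla\varphi|^2 .
\]
For $d=2$ this is immediate. For $d=3$, the set $F_j$ contains a rectangle with corner $y$, length $r/8$ and width $\min\{a_j,r/8\}$. Apply the planar inequality in the cross sections of the cylinder of radius $r/8$ around the long side through $y$. The cylinder fills a fixed fraction of $B(y,2r)$, so the ordinary Poincar\'e inequality extends the estimate to the ball. Summing over a maximal $r$-separated subset of $F_j$ proves \eqref{eq:P1}.

By construction $S_j\subset\{\rho_j<2\ell_j\}$ for every $j$. Thus $\int_{S_j}\varphi^2\lesssim j4^{-j}\int|\nabla\varphi|^2$, and summing over the layers of index at least $k$ gives \eqref{eq:P2}.

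The slits or rectangles that contribute to \eqref{eq:vol} lie in $\{s_{k+1}-6\ell_j\le s\le s_j+4\ell_j\}$. By \eqref{eq:shell} and $\ell_j\le s_j-s_{k+1}$, there are at most $C(s_j-s_{k+1})\ell_j^{-d}$ of them. The $r$-neighborhood of each has volume at most $C\ell_j^{d-2}r(r+a_j)$.
\end{proof}

\subsection{Test functions}
Each layer provides a scalar test function for the upper bound and a vector field for the lower bound. A single weight controls both. We write $\nabla^\perp\psi=-\partial_d\psi\,\ee_1+\partial_1\psi\,\ee_d$, which is divergence free in either dimension.

\begin{lemma}[Test functions for one layer]\label{Lem:test}
Let $k\ge k_0$, $h=h_k$ and $m=m_k$. There are a weight $W\ge0$, a function $\xi\in C_c^\infty(\Omega^{k_0};[0,1])$ and a divergence-free field $\ww\in C_c^\infty(\Omega^{k_0};\R^d)$ such that
\begin{gather}
\label{eq:W}\int W^2\lesssim m,\qquad\int W\varphi^2\lesssim\frac1m\int|\nabla\varphi|^2\quad\text{for all }\varphi\in H_0^1(\Omega^{k_0}),\\
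\label{eq:grad}1-\xi+|\nabla\xi|\lesssim W,\qquad|\nabla\ww|\lesssim W/h\qquad\text{in }\Omega_0 .
\end{gather}
Moreover, if $0\le T\le1$ and $\hT\in H_0^1(\Omega^{k_0})$, then
\begin{equation}\label{eq:buoy}
\int T\ee\cdot\ww\ge\frac B2-Cm^{-1/2}\|\nabla\hT\|_{L^2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: cutoffs.} Let $\chi$ be the mollification, at radius $h/8$, of the indicator of $\{s>s_{k+1}+h/2\}$. Then $\chi=0$ for $s\le s_{k+1}+3h/8$, $\chi=1$ for $s\ge s_k-3h/8$, and $|\nabla^i\chi|\lesssim h^{-i}$. In particular, $\chi$ vanishes near all fins of generation greater than $k$.

Put $\delta=1/m$. For $k_0\le j\le k$, let $\varrho_j$ be a regularized distance to $F_j$ \cite[Ch.~VI, Thm.~2]{St}. It is smooth off $F_j$ and satisfies $\rho_j\le\varrho_j\lesssim\rho_j$ and $|\nabla^i\varrho_j|\lesssim\rho_j^{1-i}$. Fix a smooth nondecreasing $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
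\[
L_j=\log(2+\delta/a_j),\qquad\zeta_j=\vartheta\big(L_j^{-1}\log(\delta/\varrho_j)\big).
\]
Then $\zeta_j=1$ near $F_j$, and $\zeta_j=0$ outside $U_j=\{\rho_j<\delta\}$. Since $\delta e^{-L_j}\ge\frac13\min\{a_j,\delta\}$,
\begin{equation}\label{eq:zeta}
|\nabla\zeta_j|+\rho_j|\nabla^2\zeta_j|\lesssim G_j:=\frac1{L_j\rho_j}\mathbf 1_{\{c\min\{a_j,\delta\}\le\rho_j<\delta\}} .
\end{equation}
The hyperplanes of $\mathcal P_{k_0},\dots,\mathcal P_k$ are distinct and at least $\ell_k$ apart. By \eqref{eq:scales}, the sets $\{\rho_j<2\delta\}$ are therefore disjoint, and $U=\bigcup_{j\le k}U_j$ has measure $|U|\lesssim\delta/\ell_k$. We set
\[
W=h^{-1}\mathbf 1_{\{0<s<s_k\}\cup U}+\mathbf 1_{\{s>s_{k+1}\}}\sum_{j\le k}G_j,\qquad\xi=\chi\Big(1-\sum_{j\le k}\zeta_j\Big).
\]
The function $\xi$ has the stated properties.

\emph{Step 2: the weight.} Split the support of $G_j$ into dyadic shells $\{r/2\le\rho_j<r\}$ with $r\le\delta$. By \eqref{eq:P1},
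\[
\int G_j\varphi^2+\frac1h\int_{U_j}\varphi^2\lesssim\Big(\sum_rr+\frac{\delta^2L_j}h\Big)\int_{\{\rho_j<2\delta\}}|\nabla\varphi|^2\lesssim\delta\int_{\{\rho_j<2\delta\}}|\nabla\varphi|^2,
\]
because $L_j\lesssim k$ and $k\delta/h\le k\ell_k\le1$. Summing over $j$ and adding \eqref{eq:P2} gives the second inequality in \eqref{eq:W}.

There are at most $CL_j$ shells, so \eqref{eq:vol} gives
\[
\int_{\{s>s_{k+1}\}}G_j^2\lesssim\frac{(s_j-s_{k+1})4^j}{L_j^2}\sum_r\Big(1+\frac{a_j}r\Big)\lesssim(s_j-s_{k+1})4^j\Big(\frac1{L_j}+\frac{a_j}\delta\Big).
\]
The terms containing $a_j/\delta$ sum to at most $Cm$. Among the other terms, those with $j<3k/4$ sum to at most $C4^{3k/4}\lesssim m$. If $j\ge3k/4$, then $\delta/a_j\ge4^{-k}8^{3k/4}=2^{k/4}$, so $L_j\gtrsim k$. Also $s_j-s_{k+1}\le(k-j+1)h_j\le(k-j+1)^{1+\beta}h$. These terms therefore sum to at most $Ch4^k/k=Cm$. Since $h^{-2}\lesssim m$, the first inequality in \eqref{eq:W} follows.

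\emph{Step 3: the vector field.} Let $\psi=\chi q$ and $\uu=\nabla^\perp\psi$. Then $|\nabla^i\uu|\lesssim h^{-1-i}$, and $\uu=q_1\ee$ where $s>s_k-3h/8$. We claim that on $\{\rho_j<2\delta\}$ there is a potential $A_j$ with $\operatorname{curl}A_j=\uu$ that vanishes where $s\le s_{k+1}+h/4$ and satisfies
\begin{equation}\label{eq:A}
|\nabla A_j|\lesssim h^{-1},\qquad|\nabla^2A_j|\lesssim h^{-2},\qquad|A_j|\lesssim\rho_j/h\ \text{ where }G_j\neq0 .
\end{equation}
For $d=2$ the potential is scalar and $\operatorname{curl}$ means $\nabla^\perp$.

If $d=3$, let $x_2=c$ be the nearest plane of $\mathcal P_j$ and put
\[
A_j(x)=\int_c^{x_2}(-u_3,0,u_1)(x_1,t,x_3)\,dt .
\]
Since $u_2=0$ and $\partial_1u_1+\partial_3u_3=0$, its curl is $\uu$. The remaining properties follow from $|x_2-c|\le\rho_j<2\delta\le h/8$.

If $d=2$, put $A_j=\psi-\psi(z)$ near the slit with center $z$. For $j<k$, \eqref{eq:scales} shows that $\{\rho_j<2\delta\}$ lies in $\{s>s_k-3h/8\}$. Hence $A_j=q_1(x_1-z_1)$, and $|A_j|\le q_1\rho_j$ because the slit is vertical. For $j=k$ we have $|A_k|\lesssim(\rho_k+a_k)/h$. Since $a_k\le\delta$, we have $\rho_k\gtrsim a_k$ where $G_k\ne0$. The vanishing property holds because $a_k+2\delta\le h/8$. This proves the claim.

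Now define
\[
\ww=\uu-\sum_{j\le k}\operatorname{curl}(\zeta_jA_j).
\]
This field is smooth and divergence free. It vanishes near each $F_j$ with $j\le k$, and on $\{s<s_{k+1}+h/4\}$, so it has compact support in $\Omega^{k_0}$. By \eqref{eq:zeta} and \eqref{eq:A}, we have $|\nabla\ww|\lesssim W/h$ and $|\ww-\uu|\lesssim h^{-1}\mathbf 1_U$.

\emph{Step 4: buoyancy.} We have $\int|\ww-\uu|\lesssim\delta/(\ell_kh)\le c_*$, and we choose $c_*$ so that this integral is at most $B/4$. Since $q_1\chi T\ge0$,
\[
\int T\ee\cdot\uu\ge\int Tq\,\partial_1\chi=-\int\chi\,\partial_1(qT_d)+\int\hT q\,\partial_1\chi .
\]
The first term on the right is at least $3B/4$ by \eqref{eq:hstar}. By \eqref{eq:shell} and \eqref{eq:P2}, the second is bounded in absolute value by $Ch^{-1}h^{1/2}(h/m)^{1/2}\|\nabla\hT\|_{L^2}$. This proves \eqref{eq:buoy}.
\end{proof}

\begin{proposition}[Two inequalities for each layer]\label{Prop:two}
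In the setting of Lemma \ref{Lem:test}, let $\Omega\subset\Omega^{k_0}$ be admissible and contain the supports of $\xi$ and $\ww$. Then every weak solution in $\Omega$ satisfies
\begin{align}
\label{eq:upper}N+\frac E\Ra&\lesssim(mN)^{1/2}+\frac{(NE)^{1/2}}m+\Big(\frac Em\Big)^{1/2},\\
\label{eq:lower}1&\lesssim\Big(\frac Nm\Big)^{1/2}+\frac{(mE)^{1/2}}{h\,\Ra}+\frac E{hm\,\Pra\,\Ra}.
\end{align}
\end{proposition}

\begin{proof}
Since $H_0^1(\Omega)\subset H_0^1(\Omega^{k_0})$, the estimate \eqref{eq:W} applies to $\hT$ and $\vv$. Let $f$ be $T_d$ or $x_d$, and put $\tilde f=(1-\xi)f$. As $\xi f\in H_0^1(\Omega)$, an integration by parts gives
\[
\Phi(f)=\Phi(\tilde f)=\av{\int_\Omega\big(-\nabla T\cdot\nabla\tilde f+\hT\vv\cdot\nabla\tilde f-\tilde f\,\vv\cdot\nabla T_d\big)}.
\]
By \eqref{eq:grad}, $\tilde f^2+|\nabla\tilde f|\lesssim W$. The Cauchy--Schwarz inequality and \eqref{eq:W} bound the three terms by the three terms on the right of \eqref{eq:upper}. Now \eqref{eq:upper} follows from \eqref{eq:NE} and $mN\gtrsim1$.

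Next insert $\ww$ in \eqref{eq:momentum}. By \eqref{eq:buoy}, the left side is at least $\Ra\,(B/2-C(N/m)^{1/2})$. By \eqref{eq:W} and \eqref{eq:grad}, the viscous term is at most $C(mE)^{1/2}/h$ and the inertial term is at most $CE/(hm\Pra)$. This is \eqref{eq:lower}.
\end{proof}

\subsection{The scaling law}
It remains to select the layer suited to the given parameters.

\begin{theorem}[The ultimate exponent in a fixed container]\label{Thm:ultimate}
Assume {\rm(H1)}, and fix $\beta>1$ and a sufficiently large $k_0$. For $\Ra\ge2$ and $0<\Pra\le\infty$, put $P=\min\{\Pra,1\}$. Every weak solution in $\Omega^{k_0}$ satisfies
\[
\frac{P^{3/2}\Ra^{1/2}}{(\log\Ra)^{9\beta/2}}\lesssim N\lesssim\Ra^{1/2},\qquad
\frac{P\,\Ra^{3/2}}{(\log\Ra)^{2\beta}}\lesssim E\lesssim\Ra^{3/2}.
\]
If {\rm(H2)} holds, then
\[
\frac{(P\,\Ra)^{1/2}}{(\log\Ra)^{3\beta/2}}\lesssim\Nus\lesssim\Ra^{1/2}.
\]
\end{theorem}

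\begin{proof}
Write $M=N+E/\Ra$ and $\lambda=(\log\Ra)^{-\beta}$. We have $m_{k+1}\le4m_k$ and $m_k\gtrsim2^k$. Hence, for any $t\gtrsim1$, the first $k$ with $m_k\ge t$ satisfies $m_k\asymp t$ and $h_k\gtrsim(\log(2+t))^{-\beta}$. We apply Proposition \ref{Prop:two} with this $k$, for four values of $t$.

First, \eqref{eq:upper} implies
\begin{equation}\label{eq:Mupper}
M\lesssim(mM)^{1/2}+\Ra^{1/2}M/m+(\Ra\,M/m)^{1/2}.
\end{equation}
Take $t=C_1\Ra^{1/2}$, with $C_1$ large enough to absorb the middle term. Then $M\lesssim\Ra^{1/2}$, which gives all the upper bounds.

Second, take $t=C_2\Ra^{1/2}$, with $C_2$ so large that the first term on the right of \eqref{eq:lower} can be absorbed. Then
\[
E\gtrsim\min\{h^2\Ra^2/m,\ hm\Pra\Ra\}\gtrsim P\lambda^2\Ra^{3/2}.
\]

Third, one of the three terms in \eqref{eq:lower} is bounded below. Since $Ph\le1$, this gives
\begin{equation}\label{eq:Mlower}
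M\gtrsim\min\{h^2\Ra/m,\ Phm\}.
\end{equation}
If $P\Ra\ge1$, take $t=(\lambda\Ra/P)^{1/2}$. Then $1\lesssim t\lesssim\Ra$, so $h\gtrsim\lambda$ and
\begin{equation}\label{eq:M}
M\gtrsim\lambda^{3/2}(P\Ra)^{1/2}.
\end{equation}
If $P\Ra<1$, then \eqref{eq:M} follows from $N\gtrsim1$. Under (H2), Proposition \ref{Prop:universal} gives $M\lesssim\Nus$, and the lower bound for $\Nus$ follows.

Finally, take $t=C_3\Ra/M$ with $C_3$ large. Then $m\ge\Ra^{1/2}\gtrsim N$, so \eqref{eq:upper} gives $M\lesssim(mN)^{1/2}+(\Ra M/m)^{1/2}$. The last term can be absorbed, and we obtain $N\gtrsim M^3/\Ra$. Together with \eqref{eq:M}, this is the lower bound for $N$ under (H1).
\end{proof}

For a prescribed Rayleigh number, one layer is enough and the fins can be thickened.

\begin{corollary}[Smooth containers without a logarithm]\label{Cor:smooth}
Assume {\rm(H2)}. For every sufficiently large $\Ra$ there is $\Omega\in\mathcal O_\varepsilon$ with $C^\infty$ boundary in which every weak solution, for every $\Pra\ge1$, satisfies $\Nus\asymp\Ra^{1/2}$.
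\end{corollary}

\begin{proof}
The constants in \eqref{eq:Mupper} and \eqref{eq:Mlower} do not depend on $k_0$. Choose $k_0$ with $C_1\Ra^{1/2}\le h_*4^{k_0}/k_0\le4C_1\Ra^{1/2}$, and take $k=k_0$, so that $h=h_*$. Let $\Omega$ be a smooth open subset of $\Omega^{k_0}$ containing the compact set $\{s\ge\varepsilon\}$ and the supports of $\xi$ and $\ww$. The two inequalities give $M\asymp\Ra^{1/2}$, and $M\asymp\Nus$ by Proposition \ref{Prop:universal}.
\end{proof}

\section{Filters and the optimal exponent at large Prandtl number}\label{Sec:filters}
In this section we assume (H2) and construct the second container. The idea is to enclose a hot and a cold chamber by filters. The filters must bring all fluid that crosses them to the wall temperature, while offering little resistance to the flow. This is possible because a H\"older continuous velocity can vanish on a fractal curve and still carry a flux through it.

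We work in the vertical plane with coordinates $(y,z)=(x_1,x_d)$. Let $Q=[0,1]^2$. Fix a smooth nondecreasing function $g_0(z)$ equal to $0$ for $z\le1/3$ and to $1$ for $z\ge2/3$, and regard it also as a function on $\R^2$. Implicit constants may now depend on an exponent $\alpha\in(0,1)$. The first lemma is a version of Whitney's example \cite{Wh}, and we include a proof.

\begin{lemma}[Whitney window]\label{Lem:whitney}
For each $\alpha\in(0,1)$ there are $g\in C^{1,\alpha}(\R^2)$, equal to $g_0$ outside $Q$, and a compact connected set $\Sigma\subset Q$ joining the bottom and top sides of $Q$, such that $\nabla g=0$ on $\Sigma$.
\end{lemma}

\begin{proof}
Choose $n$ with $b:=n^{-2}(2n)^{1+\alpha}<1$. In each cell of the $n\times n$ grid of $Q$, take the concentric square of side $1/(2n)$. Number these squares $Q_1,\dots,Q_{n^2}$, column by column and upward in each column. Let $\sigma_i$ be the homothety of positive ratio mapping $Q$ onto $Q_i$.

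Choose disjoint polygonal arcs $\gamma_0,\dots,\gamma_{n^2}$ in $Q$ as follows. For $0<i<n^2$, the arc $\gamma_i$ joins the top midpoint of $Q_i$ to the bottom midpoint of $Q_{i+1}$. The arc $\gamma_0$ joins the bottom midpoints of $Q$ and $Q_1$, and $\gamma_{n^2}$ joins the top midpoints of $Q_{n^2}$ and $Q$. Apart from their endpoints, the arcs avoid $\partial Q$ and the small squares. The gaps between the columns leave room for this.

By a partition of unity, there is a smooth function $G$ equal to $g_0$ near $\R^2\setminus\operatorname{int}Q$, to $n^{-2}(i-1+g_0\circ\sigma_i^{-1})$ near $Q_i$, and to $i/n^2$ near $\gamma_i$. Indeed, these prescriptions agree near the endpoints of the arcs. For a word $\iota=(i_1,\dots,i_p)$ put $\sigma_\iota=\sigma_{i_1}\circ\dots\circ\sigma_{i_p}$, and define
\[
g=g_0+\sum_{p\ge0}n^{-2p}\sum_{|\iota|=p}(G-g_0)\circ\sigma_\iota^{-1}.
\]
The terms of level $p$ have disjoint supports, and their total contribution has $C^{1,\alpha}$ norm at most $Cb^p$. Hence $g\in C^{1,\alpha}$.

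We have $g=G$ outside the small squares and $g=n^{-2}(i-1+g\circ\sigma_i^{-1})$ on $Q_i$. Therefore $\nabla g=0$ on every arc $\sigma_\iota(\gamma_i)$. Set $\Sigma_0=Q$ and $\Sigma_{p+1}=\bigcup_i\gamma_i\cup\bigcup_i\sigma_i(\Sigma_p)$. These compact connected sets decrease and contain the bottom and top midpoints of $Q$. Their intersection $\Sigma$ is connected and lies in the closure of the union of the arcs $\sigma_\iota(\gamma_i)$, so $\nabla g=0$ on it.
\end{proof}

\subsection{A loop through two chambers}
Start at a point of $K$ with maximal $x_1$ and move in the direction $\ee_1$ until $\partial D$ is reached. Shortening and thickening this segment gives a closed box
\[
\Pi=[y_-,y_+]\times I\times J\subset\Omega_0 ,
\]
where the interval $I$ in the variable $x_2$ is absent if $d=2$. We can arrange that, for some $\kappa\in(0,1)$, the end $\Pi_1=\Pi\cap\{y\le y_-+6\kappa\}$ lies within $\varepsilon$ of $\partial K$, and the end $\Pi_0=\Pi\cap\{y\ge y_+-6\kappa\}$ lies within $\varepsilon$ of $\partial D$.

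Let $0<H\le\kappa$, and let $J'\subset J$ be an open interval of length $5H$. We translate $z$ so that $J'=(-2H,3H)$.

\begin{lemma}[The loop]\label{Lem:loop}
There are planar open sets $O_1\subset[y_-+\kappa,y_-+5\kappa]\times[-H,2H]$ and $O_0\subset[y_+-5\kappa,y_+-\kappa]\times[-H,2H]$, and a function $\psi$ supported in $[y_-+2\kappa,y_+-2\kappa]\times[0,H]$, such that
\[
\|\psi\|_{C^{1,\alpha}}\lesssim H^{-2},\qquad\nabla\psi=0\ \text{ on }\partial O_0\cup\partial O_1 .
\]
Moreover, every measurable $T:\R^2\to[0,1]$ satisfies
\begin{equation}\label{eq:loop}
\int T\,\partial_y\psi\ge\frac H2-C\int_{O_1}(1-T)-C\int_{O_0}T .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma=H/(4+8\|\nabla g\|_\infty)$. Let $u(y)$ be a fixed smooth function that rises from $0$ to $1$ on $[y_-+2\kappa,y_-+3\kappa]$, falls back to $0$ on $[y_+-3\kappa,y_+-2\kappa]$, and is locally constant elsewhere. Put $c(z)=g_0(z/\sigma)\,g_0((H-z)/\sigma)$, and start with the function $u(y)c(z)$.

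Let $R_1=(y_-+\kappa,y_-+4\kappa)\times(-H,2H)$. Attach to its right side two square windows, $Y\times[0,\sigma]$ and $Y\times[H-\sigma,H]$, where $Y=y_-+4\kappa+[0,\sigma]$. In each window $uc$ is a rescaled, possibly reflected, copy of $g_0$. Replace it there by the corresponding copy of $g$. Make the mirror construction at the cold end, and call the result $\psi$. Its $C^{1,\alpha}$ norm is at most $C\sigma^{-1-\alpha}\lesssim H^{-2}$.

Let $\Lambda$ be the closed set consisting of $\partial R_1$ without the open left sides of the windows, the horizontal sides of the windows, and the two copies of $\Sigma$. Then $\nabla\psi=0$ on $\Lambda$. Let $O_1$ be the component of $\R^2\setminus\Lambda$ containing $R_1$, so that $\partial O_1\subset\Lambda$. Every path crossing a window from left to right meets the copy of $\Sigma$. Hence $O_1$ lies in the union of $R_1$ and its two windows. Define $O_0$ in the same way.

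Outside the four windows, $\partial_y\psi=u'c$. Its positive part is supported in $O_1$, its negative part is supported in $O_0$, and each has integral $\int c\ge H-2\sigma$. The windows contribute at most $4\sigma\|\nabla g\|_\infty$ in absolute value. The choice of $\sigma$ gives \eqref{eq:loop}.
\end{proof}

We now build the filters. Let $0<\ell\le r\le H/10$. Call a square of the lattice $\ell\Z^2$ a \emph{cell} if it is at distance at most $r$ from $\partial O_0\cup\partial O_1$. In each cell, place the closed concentric square of side $\ell/3$ as an obstacle.

If $d=3$, all these planar sets are multiplied by $I$, so the obstacles become rods. We then also add four plates $\Pi_i\cap\{x_2\in\partial I\}$, $i=0,1$, which hold the rods. Fix $\nu\in C_c^\infty(\operatorname{int}I)$ with $\nu\ge0$ and $\int\nu\,dx_2=1$. If $d=2$, set $\nu=1$.

\begin{lemma}[Thermal insulation with low resistance]\label{Lem:filter}
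Let $\Omega\in\mathcal O_\varepsilon$ avoid the obstacles and plates, and contain all other points of $\operatorname{int}\Pi\cap\{z\in J'\}$. There is an absolute constant $\tau>0$ such that every weak solution satisfies
\begin{equation}\label{eq:insulation}
\av{\int_{O_0\cup O_1}\hT^2}\lesssim e^{-\tau r/\ell}\,\Ra+\ell\,\Ra^{3/2}.
\end{equation}
In addition, there is a divergence-free $\ww\in C_c^\infty(\Omega;\R^d)$ with
\begin{equation}\label{eq:resistance}
|\ww-\nu\nabla^\perp\psi|\lesssim H^{-2}r^\alpha,\qquad|\nabla\ww|\lesssim H^{-2}r^\alpha/\ell .
\end{equation}
\end{lemma}

\begin{proof}
For $d=3$, the integrals below are restricted to $x_2\in I$. On each cell $Z$, every $\varphi\in H_0^1(\Omega)$ satisfies
\begin{equation}\label{eq:cell}
\int_Z\varphi^2\le C\ell^2\int_Z|\nabla\varphi|^2 .
\end{equation}
Fix $i\in\{0,1\}$ and let $\rho$ be the planar distance to $O_i$. For $\tau\in(0,1)$, set $\omega=e^{-\tau\rho/\ell}$ and $f=(\omega-e^{-\tau r/\ell})^+$. For $d=3$ we extend $f$ by zero to $x_2\notin I$. Its jumps then lie on the plates, so $f\in W^{1,\infty}(\Omega)$. Also, $T_d$ is constant on the support of $f$.

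The gradient of $f$ vanishes a.e.\ outside $\{0<\rho<r\}$. This set is covered by cells, and $\omega$ varies by a factor of at most $e^{\sqrt2}$ on each cell. Put $\mathcal D=\langle\int\omega|\nabla\hT|^2\rangle$. Using \eqref{eq:local} with $\Theta(t)=t^2/2$, then $|\hT|\le1$ and \eqref{eq:cell}, we find
\begin{align*}
\mathcal D&\le Ce^{-\tau r/\ell}N+\frac\tau\ell\av{\int_{\{0<\rho<r\}}\big(\omega|\hT||\nabla\hT|+|\hT||\vv|\big)}\\
&\le Ce^{-\tau r/\ell}N+C_0\tau\mathcal D+C\ell(NE)^{1/2},
\end{align*}
where $C_0\ge1$ is absolute. Take $\tau=1/(2C_0)$. By Proposition \ref{Prop:universal}, $\mathcal D$ is bounded by the right side of \eqref{eq:insulation}. Finally, the planar Poincar\'e inequality for the compactly supported function $(1-\rho/\ell)^+\hT$, together with \eqref{eq:cell}, gives
\[
\int_{O_i}\hT^2\lesssim\int_{\{\rho<3\ell\}}|\nabla\hT|^2\lesssim\int\omega|\nabla\hT|^2 .
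\]
This proves \eqref{eq:insulation}.

Let $\psi_\ell$ be the mollification of $\psi$ at radius $\ell$. Then $|\nabla\psi_\ell-\nabla\psi|+\ell|\nabla^2\psi_\ell|\lesssim H^{-2}\ell^\alpha$. Since $\nabla\psi$ vanishes on $\partial O_0\cup\partial O_1$, we also have $|\nabla\psi_\ell|\lesssim H^{-2}r^\alpha$ on every cell. For a cell $Z$ with center $x_Z$, take a cutoff $\zeta_Z$ supported in its interior, equal to $1$ near its obstacle, and with $|\nabla^n\zeta_Z|\lesssim\ell^{-n}$ for $n=1,2$. The function
\[
\tilde\psi=\psi_\ell-\sum_Z\zeta_Z\big(\psi_\ell-\psi_\ell(x_Z)\big)
\]
is constant near each obstacle, and $\ww=\nu\nabla^\perp\tilde\psi$ satisfies \eqref{eq:resistance}.
\end{proof}

\subsection{The optimal exponent}
One container can hold countably many loops, stacked at different heights. This lets it serve all Rayleigh numbers at once.

\begin{theorem}[Almost linear heat transfer in a fixed container]\label{Thm:linear}
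Assume {\rm(H2)}. There is $\Omega^\sharp\in\mathcal O_\varepsilon$ with the following property. For each $\eta>0$ there is $c_\eta>0$ such that, for all $\Ra\ge2$ and $0<\Pra\le\infty$, every weak solution in $\Omega^\sharp$ satisfies
\[
\Nus\ge c_\eta\min\{\Ra,\Pra\}\,\Ra^{-\eta}.
\]
In particular, for $\Ra\le\Pra\le\infty$, both $\Nus$ and the optimal value of \eqref{eq:shape} lie between $c_\eta\Ra^{1-\eta}$ and $C\Ra$.
\end{theorem}

\begin{proof}
Let $H_*=\min\{\kappa,|J|/5\}$. For integers $i,j\ge2$, put
\[
\alpha=1-1/i,\qquad H=2^{-i-j}H_*,\qquad r=\exp(-2^j),\qquad\ell=4^{-j}r,
\]
and choose pairwise disjoint open intervals $J_{ij}\subset J$ of length $5H$. Whenever $r\le H/10$, install the corresponding obstacles with $J'=J_{ij}$. For each $i$ this includes all large $j$.

Let $\Omega^\sharp$ be $\Omega_0$ minus the closure of the union of all obstacles and plates. This closure lies in $\Pi_0\cup\Pi_1$, so $\Omega^\sharp$ is admissible. It meets the open slab $\operatorname{int}\Pi\cap\{z\in J_{ij}\}$ only in the obstacles of the pair $(i,j)$. Thus Lemma \ref{Lem:filter} applies to every installed pair.

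Fix $i\ge2$ with $8/i<\eta$, and let constants depend on $i$. Since $\Nus\gtrsim1$, we may assume that $\Ra$ is large. Choose $j$ with $\Ra^{-4}<r\le\Ra^{-2}$. Then
\[
H\asymp(\log\Ra)^{-1},\qquad r/\ell\asymp(\log\Ra)^2,\qquad r^\alpha\le\Ra^{-1}.
\]
The right side of \eqref{eq:insulation} is $O(\Ra^{-1/2})$. On $O_1$ we have $|\hT|=1-T$, and on $O_0$ we have $|\hT|=T$. Hence \eqref{eq:loop}, applied in each plane $x_2=\text{const}$ if $d=3$, and \eqref{eq:resistance} give
\[
\av{\int T\ee\cdot\ww}\ge\frac H2-C\Ra^{-1/4}-CH^{-2}r^\alpha\ge\frac H4 .
\]
By \eqref{eq:momentum}, \eqref{eq:resistance} and Poincar\'e's inequality in $\Omega_0$,
\[
\Ra\lesssim\frac{r^\alpha}{H^3\ell}\Big(E^{1/2}+\frac E\Pra\Big)\lesssim(\log\Ra)^5\,\Ra^{4/i}\Big(E^{1/2}+\frac E\Pra\Big).
\]
Therefore
\[
E\gtrsim(\log\Ra)^{-10}\,\Ra^{1-8/i}\min\{\Ra,\Pra\}.
\]
Proposition \ref{Prop:universal} gives $\Nus\gtrsim E/\Ra$, and the lower bound follows. The same proposition gives $\Nus\le C\Ra$ in every admissible container.
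\end{proof}

\section{Conclusion}\label{Sec:conclusion}
For a hot body in a cold enclosure, the geometry of an arbitrarily thin wall layer can determine the heat transfer exponent of all weak solutions. Graded fins of zero thickness give the exponent $1/2$ at every fixed Prandtl number. Filters built on Whitney's example give the exponent $1$ when $\Pra\ge\Ra$, and in that range no admissible design has a larger one.

Several questions remain. At fixed finite $\Pra$, our results place the optimal value of \eqref{eq:shape} between multiples of $\Ra^{1/2-o(1)}$ and $\Ra$, and we do not know its exponent. The logarithm in Theorem \ref{Thm:ultimate} arises because the layer thicknesses must be summable. Its power is close to the $3/2$ in Kraichnan's low Prandtl number formula, although the mechanism is different, and we do not know whether a fixed container can avoid it. Finally, both constructions let fluid pass through the wall layer. They do not decide what can be achieved when the floor must remain a graph in the plane, as in \cite{CHMR}.

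\end{document}
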